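# A Short Proof that Early Exaggeration in t-SNE Performs Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Ma (2022) showed that the early exaggeration stage of t-SNE is asymptotically a power iteration for a graph Laplacian, and that it therefore contracts each cluster to its initial centroid. We give a short, self-contained proof. It rests on two facts: attraction keeps points inside their convex hull, and the linearization errors are bounded by a telescoping sum. The resulting estimate is non-asymptotic and does not involve the largest affinity. It also removes a tuning restriction that, as printed, conflicts with the eigengap assumption of the clustering theorem. As a consequence, we obtain short proofs of intercluster repulsion and expansion in the embedding stage.

## 1. Introduction

Two-dimensional pictures are a standard way to look for groups in high-dimensional data, and t-distributed stochastic neighbor embedding (t-SNE), due to van der Maaten and Hinton (2008), is a common way to draw them. The algorithm begins with an *early exaggeration* stage, in which the attraction between similar points is artificially strengthened. Clusters typically form during this stage.

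Cai and Ma (2022), cited below as [CM], explained why. Their central result is that early exaggeration follows a linear power iteration [CM, Theorem 4], which for clustered data sends every point to the initial centroid of its cluster [CM, Theorem 7]. The purpose of this paper is to prove both statements more simply, and under weaker assumptions.

### 1.1 Basic t-SNE Algorithm

Given data $X_1,\dots,X_n$ and bandwidths $\tau_i>0$, the affinity matrix $P=(p_{ij})$ has zero diagonal and off-diagonal entries

$$
p_{ij}=\frac{p_{i|j}+p_{j|i}}{2n},\qquad p_{j|i}=\frac{\exp(-\|X_i-X_j\|_2^2/2\tau_i^2)}{\sum_{m\ne i}\exp(-\|X_i-X_m\|_2^2/2\tau_i^2)}. \tag{1}
$$

For a map $y_1,\dots,y_n\in\mathbb R^2$ and an exaggeration parameter $\alpha>0$, put $S_{ii}=0$ and, for $i\ne j$,

$$
w_{ij}=\frac1{1+\|y_i-y_j\|_2^2},\qquad q_{ij}=\frac{w_{ij}}{\sum_{m\ne m'}w_{mm'}},\qquad S_{ij}=(\alpha p_{ij}-q_{ij})w_{ij}.
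$$

A superscript $(k)$ denotes the value at iteration $k$. As in [CM], there is no momentum term.

**Early exaggeration stage.** For $K_0$ iterations with step size $h>0$, the map is updated by

$$
y_i^{(k+1)}=y_i^{(k)}+h\sum_{j\ne i}S_{ij}^{(k)}\big(y_j^{(k)}-y_i^{(k)}\big). \tag{2}
$$

**Embedding stage.** The same update then continues with $\alpha=1$ and a step size $h'>0$.

### 1.2 Main Results and Our Contribution

The proof in [CM] measures errors in absolute terms, through the largest entry of $P$. It confines the map by a sup-norm recursion, expands a perturbed matrix product binomially, and then reconciles the conditions produced by these steps. Theorems 4 and 7 of [CM] depend on six auxiliary results, and the argument occupies Appendices A.1–A.6 and E.1 there.

We measure errors relative to the Laplacian itself. The equivalence with power iterations then takes two steps.

- **Localization.** Attraction is an averaging operation, so, up to a small correction, only the weak repulsion can enlarge the map.
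- **Comparison.** On a small map, the linearization error is a small multiple of a Laplacian quadratic form. That form is bounded by the squared norm lost in one rescaled step, and these losses telescope.

The clustering theorem follows by reading off the eigenvalues of one matrix. The entire proof is Appendix A. It has one lemma and uses only elementary linear algebra.

The argument also gives more. In [CM], both the accumulated attraction and the accumulated repulsion are required to vanish. The requirement on the attraction prevents clusters from forming (Remark 2.5), and we dispense with it. Our error bound is also accurate enough to yield the repulsion and expansion theorems [CM, Theorems 13 and 15].

### 1.3 Related Work

The closest work is [CM]. We take from it the statements, the Laplacian form of (2), the reference iteration, and the comparison with a disconnected graph. Our entrywise estimate (11) is a form of [CM, Theorem 2].

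The convex hull argument is due to Linderman and Steinerberger (2019, Lemma 1), who proved that clusters shrink and described a spectral limit of t-SNE. Arora, Hu and Kothari (2018) built on it to prove that the clusters also stay apart, and related t-SNE to a noisy power method. Both papers assume lower bounds on individual affinities within a cluster, where [CM] assumes an eigengap.

The principle behind our Lemma 2.1 is also known. Ahmadinejad et al. (2023, Theorem 1.8) use Schur complements to show that a relative approximation of matrices is preserved under products, with error independent of the number of factors. We prove the symmetric version that we need by the classical energy method for parabolic equations (see Thomée, 2006). Related norm-loss arguments appear in derandomization (Chen et al., 2023). Our contribution is to combine this principle with the convex hull argument to obtain the theorems of [CM].

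Later work treats gradient flows (Jeong and Wu, 2024), global minimizers (Li and Mossel, 2026) and critical points (Haridas and Murray, 2026). The last of these papers, like the book of Bandeira, Singer and Strohmer (2026), refers to [CM] for the equivalence with power iterations. We know of no other proof in the generality of [CM].

### 1.4 Notation and Organization

For a symmetric matrix $A$, we write $\|A\|$ for the spectral norm, $\|A\|_\infty$ for the largest absolute entry, and $\lambda_1(A)\le\dots\le\lambda_n(A)$ for the eigenvalues. The positive semidefinite order is $\preceq$, and $\pm A\preceq B$ means $-B\preceq A\preceq B$. Limits are taken as $n\to\infty$, and all parameters, including the iteration count $k\ge1$, may depend on $n$.

The Laplacian $L(A)=\operatorname{diag}(A\mathbf 1)-A$ satisfies $x^\top L(A)x=\sum_{i<j}A_{ij}(x_i-x_j)^2$. Comparing quadratic forms term by term gives, for symmetric $A$ and $B$,

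$$
|A_{ij}|\le B_{ij}\ \text{ for all }i,j\quad\Longrightarrow\quad \pm L(A)\preceq L(B)\ \text{ and }\ \|A\|\le\|B\|. \tag{3}
$$

Taking $B=\|A\|_\infty\mathbf 1\mathbf 1^\top$ shows that $\|A\|$ and $\|L(A)\|$ are at most $n\|A\|_\infty$. Put

$$
J=\frac{\mathbf 1\mathbf 1^\top}{n},\qquad H=\frac{\mathbf 1\mathbf 1^\top-I}{n(n-1)},\qquad b=\frac h{n-1}.
$$

The row sums and the norm of $H$ equal $1/n$, and $hL(H)=b(I-J)$.

The vector $\mathbf y_\ell^{(k)}\in\mathbb R^n$, for $\ell=1,2$, lists the $\ell$-th coordinates of the map. We write $d_k$ for the diameter of the map and $\sigma=\max_\ell\|\mathbf y_\ell^{(0)}\|_\infty$, so that $d_0\le2\sqrt2\,\sigma$.

Section 2 states the main results, Section 3 treats the embedding stage, Section 4 gives an example, and Section 5 concludes. The proofs are in Appendices A–C.

## 2. Analysis of the Early Exaggeration Stage

### 2.1 Localization and Asymptotic Power Iterations

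In matrix form, (2) reads $\mathbf y_\ell^{(s+1)}=M_s\mathbf y_\ell^{(s)}$. We compare $M_s$ with its value $M$ on a map whose points all coincide:

$$
M_s=I-hL(S^{(s)}),\qquad M=I-hL(\alpha P-H).
$$

The tool is the following bound, which does not depend on the number of factors.

**Lemma 2.1 (Stability of products).** *Let $G,G_0,\dots,G_{k-1}$ be symmetric matrices with $0\preceq G\preceq\frac32I$ and $\pm(G_s-G)\preceq\theta G$ for all $s$, where $0\le\theta\le\frac16$. Then*

$$
\big\|(I-G_{k-1})\cdots(I-G_0)-(I-G)^k\big\|\le5\theta .
$$

It leads to our main estimate, which assumes no cluster structure.

**Theorem 2.2 (Non-asymptotic power iterations).** *Let $\beta\ge b$ satisfy $h\alpha\|L(P)\|\le1+\beta$, and suppose that $\eta:=e^{12k\beta}d_0^2\le\frac1{12}$. Then*

$$
d_s\le e^{6s\beta}d_0\qquad(0\le s\le k+1), \tag{4}
$$

$$
\|S^{(k)}-(\alpha P-H)\|\le2\eta\,(\alpha\|P\|+1/n), \tag{5}
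$$

$$
\|\mathbf y_\ell^{(k)}-M^k\mathbf y_\ell^{(0)}\|_2\le10\,\eta\,e^{2k\beta}\,\|\mathbf y_\ell^{(0)}\|_2\qquad(\ell=1,2). \tag{6}
$$

Thus the relative error is $O(d_0^2)$ as long as $k\beta$ stays bounded. To recover the asymptotic statement, we recall the conditions of [CM].

> **(I1)** Both vectors $\mathbf y_\ell^{(0)}$ are nonzero, and $\sigma=O(1)$.
>
> **(I2)** $\sigma^2=o\big(\|P\|/(n\|P\|_\infty)\big)$.
>
> **(T1.D)** $n\alpha\|P\|\to\infty$ and $k(nh\alpha\|P\|_\infty+h/n)\to0$.

**Corollary 2.3 (Asymptotic power iterations; [CM, Theorem 4]).** *Under (I1), (I2) and (T1.D), we have $d_{k+1}\le3\sigma$ for large $n$, and*

$$
\frac{\|S^{(k)}-(\alpha P-H)\|}{\|\alpha P-H\|}\to0,\qquad \frac{\|\mathbf y_\ell^{(k)}-M^k\mathbf y_\ell^{(0)}\|_2}{\|\mathbf y_\ell^{(0)}\|_2}\to0 .
$$

*For the second limit, (I2) and (T1.D) can be weakened to*

$$
d_0\to0,\qquad kh=O(n),\qquad h\alpha\|L(P)\|\le1. \tag{7}
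$$

### 2.2 Implicit Spectral Clustering and Early Stopping

Cluster structure enters through the following condition of [CM].

> **(T2.D)** There are a constant $\kappa\in(0,1)$ and a symmetric matrix $P^*$, whose weighted graph has $R\ge2$ connected components $\mathcal C_1,\dots,\mathcal C_R$, such that
> $$\kappa<h\alpha\lambda_{R+1}(L(P^*))\le h\alpha\lambda_n(L(P^*))<1,$$
> and $\varepsilon:=h\alpha\|L(P-P^*)\|$ satisfies $k\varepsilon\to0$.

Let $n_r=|\mathcal C_r|$, and let $\Pi$ be the orthogonal projection onto the vectors that are constant on each cluster. On $\mathcal C_r$, the vector $\Pi\mathbf y_\ell^{(0)}$ equals the initial cluster mean

$$
z_{\ell r}=\frac1{n_r}\sum_{i\in\mathcal C_r}\big(\mathbf y_\ell^{(0)}\big)_i .
$$

Hence $\Pi\mathbf y_\ell^{(0)}$ is the limit vector denoted $O\mathbf z_\ell$ in [CM].

**Theorem 2.4 (Implicit clustering with a rate).** *Suppose that (T2.D) holds, $d_0\to0$ and $kh=O(n)$. Then, for large $n$,*

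$$
\big\|\mathbf y_\ell^{(k)}-[J+(1+b)^k(\Pi-J)]\mathbf y_\ell^{(0)}\big\|_2\lesssim\big[d_0^2+k\varepsilon+(1-\kappa)^k\big]\,\|\mathbf y_\ell^{(0)}\|_2 . \tag{8}
$$

*If moreover $k\to\infty$, $kh=o(n)$ and $\mathbf y_\ell^{(0)}\ne0$, then*

$$
\frac{\|\mathbf y_\ell^{(k)}-\Pi\mathbf y_\ell^{(0)}\|_2}{\|\mathbf y_\ell^{(0)}\|_2}\to0 . \tag{9}
$$

Condition (I2) implies $d_0\to0$, and (T1.D) implies $kh=o(n)$. So (9) contains [CM, Theorem 7].

The three error terms in (8) come from nonlinearity, imperfect cluster structure and incomplete mixing within clusters. Only the second grows with $k$, and it is the source of the early stopping condition $k\varepsilon\to0$. The factor $(1+b)^k$ records a dilation of the centroids about the global mean, caused by repulsion.

**Remark 2.5.** Weakening (T1.D) matters. That condition gives

$$
\|M-I\|\le nh\alpha\|P\|_\infty+b=o(1/k),
$$

so $\|M^k-I\|\to0$ and the map asymptotically does not move. Together with (T2.D), it gives $\kappa<nh\alpha\|P\|_\infty+\varepsilon\to0$. The printed hypotheses of [CM, Theorem 7] are therefore incompatible. Our proof makes no use of this, and Section 4 shows that the hypotheses of Theorem 2.4 can be met.

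The examples of [CM] indicate the intended regime. Their Gaussian mixture example takes $h\alpha\asymp n$, $k\to\infty$ and $kh=o(n)$. In their Appendix D.2, the conditions checked in place of (T1.D) include $kh=o(n)$ and $k(nh\alpha\|P\|_\infty+h/n)\sigma^2\to0$. Under (T2.D), the latter forces $k\sigma^2\to0$. Theorem 2.4 thus covers this reading too, and needs only $\sigma\to0$.

## 3. Analysis of the Embedding Stage

The rate (8) also gives short proofs of the embedding-stage results. This section is not needed for Section 2. Define

$$
\rho=\frac{\|\mathbf y_1^{(0)}\|_2+\|\mathbf y_2^{(0)}\|_2}{n},\qquad \Lambda=1+n^2\|P^*\|_\infty,
$$

$$
R_n=(1-\kappa)^{K_0}+K_0(nh\alpha\|P\|_\infty+h/n)\sigma^2+K_0\varepsilon .
$$

We follow $K_1$ iterations of the embedding stage under these conditions.

> **(I3)** $\sigma=o(n^{-1/2})$, $\|\mathbf y_1^{(0)}\|_2\asymp\|\mathbf y_2^{(0)}\|_2>0$, and $n|z_{\ell r}-z_{\ell r'}|\asymp\|\mathbf y_\ell^{(0)}\|_2$ for $r\ne r'$ and $\ell=1,2$.
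>
> **(T1.E′)** $K_0h=O(n)$ and $n\Lambda R_n\to0$.
>
> **(T2.E)** Condition (T2.D) holds with $k=K_0$, $\delta:=n^2\|P-P^*\|_\infty\to0$, and $n_r/n\to\gamma_r\in(0,1)$ for $r=1,\dots,R$, with $R$ fixed.
>
> **(T3.E′)** $K_1h'\Lambda=O(n)$.

These are the conditions of [CM] with two relaxations, marked by primes. We replace (T1.D) by $K_0h=O(n)$, and we do not assume that the final diameter tends to zero.

**Theorem 3.1 (Intercluster repulsion and expansion).** *Under these conditions, the following hold for large $n$, uniformly over $K_0\le k\le K_0+K_1$.*

1. *Distances within a cluster are $o(\rho)$, and distances between points of different clusters are of order $\rho$.*
2. *Let $\bar y_r^{(k)}$ be the centroid of cluster $r$. For $i\in\mathcal C_{r_0}$,*
$$
y_i^{(k+1)}=y_i^{(k)}+\sum_{r\ne r_0}f_{ir}^{(k)}+\xi_i^{(k)},\qquad f_{ir}^{(k)}=\frac{h'n_r}{n(n-1)}\big(y_i^{(k)}-\bar y_r^{(k)}\big),
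$$
*where $\|\xi_i^{(k)}\|_2=o(\|f_{ir}^{(k)}\|_2)$ for every $r\ne r_0$.*
3. *The diameter satisfies $d_{k+1}-d_k\gtrsim h'\rho/n$.*

Parts 1 and 2 give [CM, Theorem 13]. Part 3 gives [CM, Theorem 15] without its additional assumption $\|P^*\|_\infty\lesssim n^{-2}$.

## 4. Application: Visualizing Well-Separated Clusters

Suppose that the data fall into a fixed number $R\ge2$ of groups with the following properties.

> **(C1)** The group proportions converge to positive limits.
>
> **(C2)** The ratio $\|X_i-X_j\|_2^2/2\tau_i^2$ is at most a constant $C$ within groups, and at least $\Delta$ between groups, where $\Delta\to\infty$.

**Corollary 4.1.** *Under (C1) and (C2), there is a constant $c>0$ such that the following hold when $h\alpha=cn$.*

1. *If (I1) holds, $d_0\to0$ and $1\ll k\ll\min\{\alpha,e^\Delta\}$, then (9) holds.*
2. *Suppose that $\Delta\ge2\log n$, $K_0=\lfloor(\log n)^2\rfloor=O(\alpha)$ and $K_1h'=O(n)$. If (I3) holds with $nK_0\sigma^2\to0$, then the conclusions of Theorem 3.1 hold.*

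For instance, $\alpha=\sqrt n$ and $h=c\sqrt n$ are admissible. Up to the constant $c$, this is one of the tunings recommended in [CM].

## 5. Discussion

The proof uses the attraction in two ways. Its nonnegative weights confine the map, and the loss of norm that it causes controls its own linearization error. For this reason no restriction on the accumulated attraction is needed. Theorem 2.2 holds with the same constants in every embedding dimension, and for every symmetric nonnegative $P$ with zero diagonal.

We have not revisited the continuous-time analysis of [CM], which the results above do not need. Our argument does not cover momentum, or the late embedding stage, when the diameter is no longer small.

## References

A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford and S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. *FOCS*, 2023. arXiv:2301.13541.

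S. Arora, W. Hu and P. K. Kothari. An analysis of the t-SNE algorithm for data visualization. *COLT*, 2018. arXiv:1803.01768.

A. S. Bandeira, A. Singer and T. Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

[CM] T. T. Cai and R. Ma. Theoretical foundations of t-SNE for visualizing high-dimensional clustered data. *Journal of Machine Learning Research*, 23(301):1–54, 2022. arXiv:2105.07536.

L. Chen, W. M. Hoza, X. Lyu, A. Tal and H. Wu. Weighted pseudorandom generators via inverse analysis of random walks and shortcutting. *FOCS*, 2023.

N. Haridas and R. Murray. On the abundance of critical points of the t-SNE energy. arXiv:2609.04379, 2026.

S. Jeong and H.-T. Wu. Convergence analysis of t-SNE as a gradient flow for point cloud on a manifold. arXiv:2401.17675, 2024.

R. Li and E. Mossel. Some theoretical limitations of t-SNE. arXiv:2604.13295, 2026.

G. C. Linderman and S. Steinerberger. Clustering with t-SNE, provably. *SIAM Journal on Mathematics of Data Science*, 1(2):313–332, 2019. arXiv:1706.02582.

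V. Thomée. *Galerkin Finite Element Methods for Parabolic Problems*. Second edition, Springer, 2006.

L. van der Maaten and G. Hinton. Visualizing data using t-SNE. *Journal of Machine Learning Research*, 9:2579–2605, 2008.

## Appendix A. Analysis of the Early Exaggeration Stage

### A.1 Proof of Lemma 2.1

Each $F\in\{G,G_0,\dots,G_{k-1}\}$ satisfies $0\preceq\frac56G\preceq F\preceq\frac74I$. Hence $I-(I-F)^2=F(2I-F)\succeq\frac14F\succeq\frac15G$, that is,

$$
x^\top Gx\le5\big(\|x\|_2^2-\|(I-F)x\|_2^2\big)\qquad\text{for all }x. \tag{10}
$$

Take unit vectors $x_0,v_0$, and set $x_{s+1}=(I-G_s)x_s$ and $v_{s+1}=(I-G)v_s$. Summing (10) shows that $\sum_{s<k}x_s^\top Gx_s$ and $\sum_{s<k}v_s^\top Gv_s$ are each at most $5$.

For any $v,x$, applying the hypothesis to $v+x$ and $v-x$ and subtracting gives

$$
v^\top(G-G_s)x\le\tfrac\theta2\big(v^\top Gv+x^\top Gx\big).
$$

Therefore

$$
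v_0^\top\big[x_k-(I-G)^kx_0\big]=\sum_{s<k}\big(v_{k-1-s}^\top x_{s+1}-v_{k-s}^\top x_s\big)=\sum_{s<k}v_{k-1-s}^\top(G-G_s)x_s\le\tfrac\theta2(5+5).
$$

Taking the supremum over $x_0$ and $v_0$ proves the lemma. ∎

### A.2 Proof of Theorem 2.2

On any map of diameter $d$, the weights $w_{ij}$ and their average $\bar w$ over $i\ne j$ lie in $[(1+d^2)^{-1},1]$. Hence $|w_{ij}-1|\le d^2$, and $q_{ij}w_{ij}/H_{ij}=w_{ij}^2/\bar w$ lies in $[1-2d^2,1+d^2]$. It follows that

$$
|q_{ij}w_{ij}-H_{ij}|\le2d^2H_{ij},\qquad |S_{ij}-(\alpha p_{ij}-H_{ij})|\le2d^2(\alpha p_{ij}+H_{ij}). \tag{11}
$$

**Localization.** Suppose that (4) holds at some $s\le k$, so that $d_s^2\le\eta$. Dropping the superscript $(s)$, write the update as

$$
y_i^{(s+1)}=y_i+u_i+h\sum_{j\ne i}q_{ij}w_{ij}(y_i-y_j),\qquad u_i=\sum_{j\ne i}h\alpha p_{ij}w_{ij}(y_j-y_i).
$$

The coefficients in $u_i$ are nonnegative and sum to at most $h\alpha L(P)_{ii}\le1+\beta$. So $y_i+u_i/(1+\beta)$ lies in the convex hull of the current map, and the remainder $\beta u_i/(1+\beta)$ has length at most $\beta d_s$. By (11), the repulsion term has length at most $2hd_s/n\le2\beta d_s$.

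Every new point is thus within $3\beta d_s$ of the hull, and $d_{s+1}\le(1+6\beta)d_s$. This proves (4) by induction. Inequality (5) now follows from (11) and (3).

**Comparison.** Put $\mu=1+2\beta$, $G=I-M/\mu$ and $G_s=I-M_s/\mu$. Then $\mu G=h\alpha L(P)+2\beta I-hL(H)$. Since $0\preceq hL(H)\preceq\beta I$,

$$
0\preceq hL(\alpha P+H)\preceq\mu G\preceq(1+3\beta)I\preceq\tfrac32\mu I .
$$

For $s<k$, inequalities (11) and (3) give

$$
\pm\mu(G_s-G)=\pm hL\big(S^{(s)}-\alpha P+H\big)\preceq2\eta\,hL(\alpha P+H)\preceq2\eta\,\mu G .
$$

Lemma 2.1 with $\theta=2\eta$ yields $\|M_{k-1}\cdots M_0-M^k\|\le10\eta\mu^k\le10\eta e^{2k\beta}$, which proves (6). ∎

### A.3 Proof of Corollary 2.3

Condition (I2) gives $d_0\to0$, because $\|P\|\le n\|P\|_\infty$. Condition (T1.D) gives $kb\to0$ and $h\alpha\|L(P)\|\le nh\alpha\|P\|_\infty\to0$. So (7) holds for large $n$.

Under (7), Theorem 2.2 applies with $\beta=b$ and $\eta\to0$, and (6) gives the second limit. The first limit follows from (5), since $\|\alpha P-H\|\ge\alpha\|P\|-1/n$ and $n\alpha\|P\|\to\infty$. Finally, (4) and $kb\to0$ give $d_{k+1}\le(2\sqrt2+o(1))\sigma$. ∎

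### A.4 Proof of Theorem 2.4

The matrix $A^*=h\alpha L(P^*)$ annihilates the $R$ cluster indicators. By (T2.D), its other $n-R$ eigenvalues lie in $(\kappa,1)$. Hence $h\alpha\|L(P)\|\le1+\varepsilon$, and Theorem 2.2 applies with $\beta=b+\varepsilon$. Since $k\beta=O(1)$, it gives

$$
\|\mathbf y_\ell^{(k)}-M^k\mathbf y_\ell^{(0)}\|_2\lesssim d_0^2\,\|\mathbf y_\ell^{(0)}\|_2 .
$$

The symmetric matrix $M_*=I-A^*+b(I-J)$ acts as $1$ on the range of $J$ and as $1+b$ on the range of $\Pi-J$. On the kernel of $\Pi$, its eigenvalues lie in $(0,1+b-\kappa)$. Thus

$$
\|M_*^k-J-(1+b)^k(\Pi-J)\|\le(1+b-\kappa)^k\le(1-\kappa)^ke^{kb/(1-\kappa)}\lesssim(1-\kappa)^k .
$$

Finally, $\|M-M_*\|=\varepsilon$ and both matrices have norm at most $1+\beta$, so

$$
\|M^k-M_*^k\|\le k\varepsilon(1+\beta)^{k-1}\lesssim k\varepsilon .
$$

The triangle inequality gives (8). If $k\to\infty$ and $kh=o(n)$, then the three error terms tend to zero and $(1+b)^k\to1$, which gives (9). ∎

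## Appendix B. Analysis of the Embedding Stage

### B.1 Proof of Theorem 3.1

Let $V_k$ be the largest distance within a cluster at iteration $k$, and put $b'=h'/(n-1)$. By (T3.E′) and (I3), we have $K_1b'\Lambda=O(1)$ and $\rho\to0$.

**The map at $k=K_0$.** Condition (T2.D) gives $nh\alpha\|P\|_\infty\ge\kappa-\varepsilon$, so $d_0^2\le8\sigma^2\lesssim R_n$. The right side of (8) is therefore $O(nR_n\rho)=o(\rho/\Lambda)$. Since $(1+b)^{K_0}\asymp1$, (8) and (I3) show that

$$
V_{K_0}=o(\rho/\Lambda),\qquad d_{K_0}=O(\rho),
$$

and that points of different clusters are at least $c\rho$ apart, for some constant $c>0$.

**One step.** Let $\bar y$ be the mean of the map at iteration $k$. Dropping the superscript $(k)$, we have

$$
y_i^{(k+1)}=y_i+b'(y_i-\bar y)+e_i,\qquad e_i=h'\sum_{j\ne i}(S_{ij}+H_{ij})(y_j-y_i). \tag{12}
$$

As $\alpha=1$ in this stage, the first inequality of (11) gives $|S_{ij}+H_{ij}|\le|p^*_{ij}|+\delta/n^2+2d_k^2H_{ij}$. Since $P^*$ vanishes between clusters,

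$$
\|e_i\|_2\le b'\big[\Lambda V_k+(\delta+2d_k^2)d_k\big],\qquad y_i^{(k+1)}-y_j^{(k+1)}=(1+b')(y_i-y_j)+e_i-e_j. \tag{13}
$$

**Iteration.** While $d_k\le1$ and $\delta\le1$, (13) gives $d_{k+1}\le(1+9b'\Lambda)d_k$. By induction, $d_k=O(\rho)=o(1)$ for all $K_0\le k\le K_0+K_1$. Applying (13) within a cluster now gives $V_{k+1}\le(1+3b'\Lambda)V_k+o(b'\rho)$, and therefore

$$
V_k\lesssim V_{K_0}+o(K_1b'\rho)=o(\rho/\Lambda).
$$

Consequently $\|e_i\|_2=o(b'\rho)$, uniformly in $i$ and $k$.

By (13), any distance that is at least $c\rho$ increases by at least $cb'\rho/2$ in one step. By induction, this applies at every step to all pairs in different clusters, and hence also to a pair attaining the diameter. This proves parts 1 and 3.

For part 2, note that $b'(y_i-\bar y)=\sum_{r=1}^Rf_{ir}$. By (12), $\xi_i=e_i+f_{ir_0}$, whose length is at most $\|e_i\|_2+b'V_k=o(b'\rho)$. For $r\ne r_0$, we have $\|f_{ir}\|_2\ge b'(n_r/n)(c\rho-V_k)\gtrsim b'\rho$. ∎

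## Appendix C. Analysis of the Example

### C.1 Proof of Corollary 4.1

By (C1) and (C2), the denominator of each $p_{j|i}$ in (1) is of order $n$. Hence there are constants $c_1,c_2>0$ with $c_1\le n^2p_{ij}\le c_2$ for distinct points of one group, while $n^2p_{ij}\lesssim e^{-\Delta}$ between groups.

Obtain $P^*$ from $P$ by setting the entries between groups to zero. The Laplacian of the complete graph on $n_r$ vertices has a simple eigenvalue $0$, and all its other eigenvalues equal $n_r$. By (3),

$$
\frac{c_1\min_rn_r}{n^2}\le\lambda_{R+1}(L(P^*))\le\lambda_n(L(P^*))\le\frac{c_2}n .
$$

So $c=1/(2c_2)$ gives the eigenvalue bounds in (T2.D). Moreover, $\varepsilon\le cn^2\|P-P^*\|_\infty\lesssim e^{-\Delta}$ and $kh/n=ck/\alpha$. Part 1 follows from Theorem 2.4.

In part 2, we have $\Lambda\asymp1$, $K_0h=O(n)$, $\delta\to0$, $K_0\varepsilon\to0$ and

$$
R_n\lesssim(1-\kappa)^{K_0}+K_0\sigma^2+K_0n^{-2}=o(1/n).
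$$

All conditions of Theorem 3.1 are therefore satisfied. ∎
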